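\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\p}{\mathbf p}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Certified Self-Consistency without Independence:}\\
An Optimal Stopping Rule and Its Sharp Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-consistency returns the most frequent of several answers sampled from a large language model. The Martingale Majority Certificate of Cordero-Encinar and Duncan attaches an anytime-valid test to this vote when the rollouts are i.i.d. We strengthen their theorem by means of a new stopping rule, the Eliminative Majority Certificate (EMC). The EMC bounds the probability of returning a wrong answer on any countable answer set, under arbitrary dependence between rollouts, provided that their conditional laws share a mode. We bound its expected stopping time by an explicit functional of the whole answer distribution, and prove a lower bound, with the same functional and the same leading constant, for every rule with this guarantee. Up to an unavoidable iterated logarithm, the two bounds match uniformly over all distributions as the error level tends to zero. They also determine the price of giving up independence: it equals the number of rollouts the majority vote needs to find the mode, and it can double the cost of certification.
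\end{abstract}

\section{Introduction}

A standard way to make a large language model (LLM) more reliable is to sample several chains of thought and report the most frequent final answer \cite{wang}. This procedure, self-consistency, estimates the mode of the model's answer distribution. Rollouts are expensive, so one would like to stop as soon as the leading answer can be certified to be that mode.

We write $X_1,X_2,\dots$ for the final answers of successive rollouts. They take values in a countable set, which we identify with $\{1,2,\dots\}$, and are adapted to a filtration $(\mathcal F_t)$. Their conditional laws are
\[
q_t(a)=\PP[X_t=a\mid\mathcal F_{t-1}].
\]
Ordinary sampling is the case $q_t\equiv\p$. For the analysis we order the answers so that $p_1>p_2\ge p_3\ge\cdots$, and write $\delta=p_1-p_2$ for the margin. A stopping rule does not know this ordering.

\paragraph{The Martingale Majority Certificate.}
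For i.i.d.\ rollouts, Cordero-Encinar and Duncan \cite{mmc} bet on the current leader $A_{n-1}$ twice: against the runner-up $B_{n-1}$, and against all remaining answers pooled. Their rule, the MMC, stops when both wealth processes reach $1/\eps$. Their main result \cite[Theorem 3.1 and Corollary 3.2]{mmc} bounds the probability of stopping by $\eps$ under either of two nulls: the leader is no more probable than the runner-up at every round, or no more probable than the pool at every round.

This leaves three matters open. First, the nulls concern the whole random sequence of leaders, so the theorem does not itself bound the probability that the returned answer is wrong. Second, if $2p_1+p_2\le1$ then the second null holds, and the MMC stops with probability at most $\eps$ even though the mode is unique. Third, rollouts must be independent; the extension to adaptive sampling is posed in \cite{mmc} as future work. The first two matters have i.i.d.\ solutions when the number of answers is known \cite{shah,jain} or the answer to be certified is fixed in advance \cite{cite}.

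\paragraph{Why dependence changes the problem.}
Temperatures, prompts and model weights may all be adjusted in the light of earlier rollouts. Such adjustments can mislead the vote even if they never change the mode. Suppose a sampler starts uniformly on many answers, waits for one of them to pull ahead by luck, and then splits its mass equally between that answer and a fixed answer $c$. Then $c$ is a mode at every round, but the lucky answer has a head start. We determine how many rollouts are needed to exclude all explanations of this kind.

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{A certificate for adaptive rollouts.} If $c$ is a mode of every $q_t$, the EMC returns an answer other than $c$ with probability at most $\eps$. Its only input is $\eps$ (Theorem~\ref{thm:valid}).
\item \textbf{A stopping-time bound for every distribution.} We define an explicit quantity $T$ and bound the expected stopping time by $(1+\eta)T$ plus a remainder that does not involve the number of answers. The bound persists when the law is sharpened adaptively (Theorem~\ref{thm:upper}).
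\item \textbf{A matching lower bound.} No rule with the same guarantee improves the leading constant, for any $\p$, even if it knows $\p$ up to relabelling (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). The earlier sharp result \cite{jain} keeps $\p$ fixed as $\eps\to0$. Ours lets $\p$, its support and $\eps$ vary together.
\item \textbf{The price of dependence.} The quantity $T$ is the sum of a discovery time and a verification time. If validity is required only for i.i.d.\ rollouts, the threshold is the verification time alone (Proposition~\ref{prop:iid}).
\end{enumerate}

\section{Eliminative Majority Certificate: a stopping rule for adaptive rollouts}\label{sec:rule}

\paragraph{Setting and scope.}
An answer $c$ is a \emph{persistent mode} if $q_t(c)=\max_aq_t(a)$ for all $t$, almost surely. A \emph{rule} observes $X_1,X_2,\dots$, possibly with independent randomisation, stops at a time $\tau\le\infty$ and returns an answer $\hat c$. It is \emph{$\eps$-valid} if
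\begin{equation}\label{eq:valid}
\PP[\tau<\infty,\ \hat c\ne c]\le\eps
\quad\text{for every answer process and every persistent mode $c$ of it.}
\end{equation}
Throughout, $0<\eps<1$. A finite answer set is padded with answers of probability zero.

\begin{remark}[Ties]
Imposing \eqref{eq:valid} only when $c$ is the unique mode of each $q_t$ gives the same class of rules. Indeed, replacing $q_t$ by $(1-\gamma)q_t+\gamma\one_{\{c\}}$ makes the mode unique and moves the law of the first $n$ answers by at most $n\gamma$ in total variation. Now let $\gamma\to0$ and then $n\to\infty$.
\end{remark}

\subsection{Anytime-valid $e$-processes}

Let $N_n(a)$ be the number of votes for $a$ after $n$ rollouts, and let $A_n$ be the leader, with ties broken by order of first appearance. Let $\sigma(m)$ be the first time at which some answer has $m$ votes. We collect evidence against each answer $c$ by betting that the leader will outscore it. The payoff at round $t\ge2$ is
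\[
Y_t(c)=\one\{X_t=A_{t-1}\}-\one\{X_t=c\}.
\]
Early leaders may be poor choices, so we average over the moment at which betting begins, as well as over the stake $\lambda$:
\begin{equation}\label{eq:E}
E_n(c)=\sum_{d\ge1}\sum_{i\ge1}\frac{w_d}{i(i+1)}\;2^d\!\int_{2^{-d}}^{2^{1-d}}
\prod_{\sigma(i4^{d-1})<t\le n}\bigl(1+\lambda Y_t(c)\bigr)\,d\lambda .
\end{equation}
Here $w_d=1/\log_2(d+1)-1/\log_2(d+2)$ and empty products equal one. The weights sum to one, so $E_0(c)=1$. The \emph{Eliminative Majority Certificate} is the rule
\[
\tau=\inf\{n\ge1:\ E_n(c)\ge1/\eps\ \text{for all }c\ne A_n\},\qquad \hat c=A_\tau .
\]

\begin{theorem}[Anytime validity]\label{thm:valid}
For an arbitrary answer process and an answer $c$, put $g_t(c)=\max_aq_t(a)-q_t(c)$. Then $E_n(c)\exp\{-\sum_{t\le n}g_t(c)\}$ is a non-negative supermartingale, and for every $\kappa\ge0$,
\[
\PP\Bigl[\tau<\infty,\ \hat c\ne c,\ \sum_{t\le\tau}g_t(c)\le\kappa\Bigr]\le e^{\kappa}\eps .
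\]
In particular, the EMC is $\eps$-valid.
\end{theorem}

The short proof is in Appendix~\ref{app:valid}. By Ville's inequality, the sets $\{c:E_n(c)<1/\eps\}$ also contain a given persistent mode at all times with probability at least $1-\eps$. Such a set can be reported if the budget runs out.

\begin{remark}[Computation]
All unseen answers have the same value of $E_n$, so finitely many values need checking. At most $\frac43\max_aN_n(a)$ of the products in \eqref{eq:E} are non-empty, and each integrates to an incomplete Beta function.
\end{remark}

\section{Sharp sample complexity of certification}\label{sec:complexity}

\subsection{The governing quantity}

Fix a law $\p$ with $p_1>p_2>0$, and put
\[
L=\log(1/\eps),\qquad L^+=L+\log\log(ep_1/\delta),\qquad D=p_1/\delta^2 .
\]
Note that $D\ge1/p_1\ge1$. Let $h(x,y)=x\log(x/y)-x+y$ be the Poisson divergence, with $h(x,0)=\infty$. Define
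\[
S(u)=\sup_{j\ge2}\frac{\log j}{h(u,p_j)}\quad(p_2<u\le p_1),\qquad
I(u)=p_1\log\frac{2p_1}{p_1+u}+u\log\frac{2u}{p_1+u}\quad(0<u\le p_1),
\]
and
\begin{equation}\label{eq:T}
V(L)=\min_{p_2<u<p_1}\max\Bigl\{S(u),\frac{L}{I(u)}\Bigr\},\qquad
T(L)=S(p_1)+V(L).
\end{equation}
Lemma~\ref{lem:S} shows that these quantities are finite, that the minimum is attained, and that $V(L)\ge\max\{S(p_1),LD\}$.

\medskip\noindent\textit{Interpretation.}
After about $S(u)$ rollouts, every rival has empirical frequency below $u$. Thus $S(p_1)$ is the \emph{discovery time}, at which the mode takes the lead for good. Betting on the mode against a rival of frequency $u$ earns log-wealth $I(u)$ per rollout. Thus $V(L)$ is the \emph{verification time} needed to earn $L$ against all rivals at once.

\subsection{Matching finite-sample bounds}

We call an answer process \emph{at least as sharp as $\p$} if, almost surely,
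\begin{equation}\label{eq:sharp}
p_1\,q_t(j)\le p_j\,q_t(1)\qquad\text{for all $j$ and $t$.}
\end{equation}
This includes i.i.d.\ sampling from $\p$. It also includes tempering, $q_t(j)\propto p_j^{\kappa_t}$ with $\kappa_t\ge1$, and tilting towards the mode, $q_t(j)\propto p_je^{\kappa_t\one\{j=1\}}$ with $\kappa_t\ge0$, for any predictable $\kappa_t$. These two maps arise from test-time training in \cite[Section 4]{mmc}. Summing \eqref{eq:sharp} over $j$ gives $q_t(1)\ge p_1$, so the \emph{effective sample size}
\[
\Gamma_n=\sum_{t\le n}q_t(1)/p_1
\]
is at least $n$. Below, $C_\eta$ denotes a constant that depends only on $\eta$.

\begin{theorem}[Stopping time]\label{thm:upper}
Let $\eta\in(0,1)$. For every $\p$, every $\eps$ and every process at least as sharp as $\p$, the EMC satisfies
\[
\E[\tau]\le\E[\Gamma_\tau]\le(1+\eta)\,T(L^+)+C_\eta D .
\]
Moreover, $\Gamma_\tau$ exceeds the right-hand side with probability at most $\eta$.
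\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eta\in(0,1)$. For every $\p$, every $\eps$ and every $\eps$-valid rule, there is a relabelling of $\p$ under which i.i.d.\ rollouts give
\[
\PP\bigl[\tau\le(1-\eta)\,T(L)-C_\eta D\bigr]\le2\eps+\eta .
\]
\end{theorem}

The relabelling only excludes rules that favour particular answers in advance. It has no effect on a rule that treats labels symmetrically, as the EMC does.

\begin{corollary}[Uniform optimality]\label{cor:sharp}
Let $T^\star(\p,\eps)$ be the infimum, over $\eps$-valid rules, of the worst expected stopping time under i.i.d.\ sampling from a relabelling of $\p$. Along any sequence of pairs $(\p,\eps)$ with $\eps\to0$ and $\log\log(ep_1/\delta)=o(L)$,
\[
T^\star(\p,\eps)=(1+o(1))\bigl(S(p_1)+V(L)\bigr),
\]
and the EMC attains this value.
\end{corollary}

There is no restriction on the support, on the tail, or on how small $p_1$ is. Some iterated-logarithm term is necessary: with two answers and fixed $\eps<1/2$, every valid rule has $\limsup_{\delta\to0}\delta^2\,\E[\tau]/\log\log(1/\delta)>0$ \cite{farrell}. Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and the other two statements in Appendix~\ref{app:lower}.

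\subsection{Three regimes}\label{sec:regimes}

The following evaluations are derived in Appendix~\ref{app:eval}.

\emph{(i) A fixed law.} As $\eps\to0$, $T(L)\sim L/I(p_2)$. This is the optimal i.i.d.\ rate for a known finite answer set \cite{shah,jain}. The EMC attains it with the stronger guarantee \eqref{eq:valid} and without knowing that set.

\emph{(ii) Diffuse laws.} For every $\p$ we have $T(L)\le32D\,(L+\log(2e/p_1))$, and hence
\begin{equation}\label{eq:crude}
\E[\tau]=O\Bigl(\frac{p_1}{\delta^2}\Bigl[\log\frac1\eps+\log\frac e{p_1}+\log\log\frac{ep_1}\delta\Bigr]\Bigr).
\end{equation}

\emph{(iii) Many close rivals.} Let $p_2=\dots=p_k$, $p_{k+1}=0$ and $p_1=(1+\rho)p_2$. As $\rho\to0$, uniformly in $k$ and $L$,
\begin{equation}\label{eq:flat}
S(p_1)\sim2D\log k,\qquad V(L)\sim D\bigl(\sqrt{2\log k}+2\sqrt L\bigr)^2 .
\end{equation}
Here the fixed-law rate $L/I(p_2)\sim4DL$ is accurate only if $\log k=o(L)$.

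\section{The price of dependence}\label{sec:price}

Call a rule \emph{$\eps$-valid for i.i.d.\ rollouts} if it satisfies \eqref{eq:valid} for all i.i.d.\ processes. The next statement shows that the discovery time in \eqref{eq:T} is entirely due to dependence. The rule in part (a) is the fixed-sample test of Hung and Fithian \cite{hf}, run at a suitable sample size.

\begin{proposition}[The i.i.d.\ benchmark]\label{prop:iid}
Let $\eta\in(0,1)$ and fix $\p$ and $\eps$.
\begin{itemize}
\item[(a)] Some rule that is $\eps$-valid for i.i.d.\ rollouts returns the mode within $(1+\eta)V(L)+C_\eta D$ rollouts with probability at least $1-\eta$, under every relabelling of $\p$.
\item[(b)] For rules that are $\eps$-valid for i.i.d.\ rollouts, Theorem~\ref{thm:lower} holds with $V(L)$ in place of $T(L)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:iid}. Since $S(p_1)\le V(L)$, protection against adaptive sampling at most doubles the threshold. By \eqref{eq:flat}, the ratio $T/V$ tends to two when $\rho\to0$ and $L=o(\log k)$. For fixed $\eps$ and large $k$, the rule in (a) then stops earlier than Theorem~\ref{thm:lower} permits. It therefore violates \eqref{eq:valid} at any fixed level below $1/2$, however small its nominal level is.

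\section{Related work}

\paragraph{Sequential mode estimation.}
For i.i.d.\ samples from a known finite set, Shah et al.\ \cite{shah} give a stopping rule and a change-of-measure lower bound. Jain et al.\ \cite{jain} attain the optimal constant for fixed $\p$ as $\eps\to0$. Hung and Fithian \cite{hf} show that, at a fixed sample size, the winner can be compared with the runner-up without a multiplicity correction.

\paragraph{Certificates for self-consistency.}
The closest successor to \cite{mmc} is CITE \cite{cite}, which certifies a prespecified answer from i.i.d.\ rollouts on a countable set. Its main stopping-time bound is
\[
O\bigl(\delta^{-2}(L+\log(1/\delta))+p_1^{-1}(L+\log(1/p_1))\bigr),
\]
its minimax lower bound has order $Lp_1/\delta^2$, and the gap for small $p_1$ is left open. The EMC also solves that problem: certify the target if it equals $\hat c$. The bound \eqref{eq:crude} gains a factor $p_1$ on the first term above, so that the coefficient of $L$ matches the lower bound. Agbeyegbe and Agbeyegbe \cite{agb} study rollouts that are i.i.d.\ given a latent state, and leave serial dependence open. Conditioning on the state shows that the EMC certifies the mode of the realised law in their model. Huang et al.\ \cite{huang} study Bayesian stopping with prior information on $\p$.

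\paragraph{Techniques.}
Betting on the predictable leader is the idea of the MMC; our factors $1\pm\lambda$ are its factors $2\theta$ and $2(1-\theta)$. Eliminating candidates by testing the hypothesis that each is best is also established \cite{smcs,cho,kuang}, and a persistent mode is the analogue of a strongly superior model in \cite{smcs}. Theorem~\ref{thm:valid} follows this pattern. Kim and Ramdas \cite{kim} choose an opponent on one part of a fixed sample and test on the rest. Mixing over stakes goes back to Robbins \cite{robbins}, and mixing over starting times to Shiryaev \cite{shiryaev}. Step 2 of our lower bound is the truncated second-moment method of sparse detection \cite{ingster}. To our knowledge, the formula \eqref{eq:T}, its attainment by a single rule, and the adaptive construction that proves its necessity are new.

\section{Discussion}

Under independence, the same rollouts can serve both to find the leader and to verify it. Under adaptive sampling, to first order, they cannot. The proof of Theorem~\ref{thm:lower} shows why. Before the discovery time, the votes do not reveal which answer is the mode. A sampler can then imitate them while keeping another answer the most probable at every round, at a vanishing cost in relative entropy. Verification has to begin afresh at that time, and the mixture over starting points in \eqref{eq:E} does this without knowing when it occurs.

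\section{Limitations}

The certificate concerns the model's mode, which need not be the correct answer. Training that reinforces a wrong majority can change the mode; Theorem~\ref{thm:valid} then controls the error only while the accumulated deficit $\sum_tg_t(c)$ is small. For fixed $\eps$, the resulting bounds on $\E[\tau]$ differ by a factor $1-2\eps$, the iterated logarithm and terms of order $D$. We have not optimised $C_\eta$ and report no experiments, so we make no claim about budgets of a few dozen rollouts.

\appendix

\section{Proofs of Section~\ref{sec:rule}}\label{app:valid}

Ville's inequality \cite{ville} states that a non-negative supermartingale started at one ever reaches $x>0$ with probability at most $1/x$.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Both $A_{t-1}$ and the event $\{\sigma(m)<t\}$ are $\mathcal F_{t-1}$-measurable. For $\lambda\in[0,1]$ we have $1+\lambda Y_t(c)\ge0$ and
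\[
\E[1+\lambda Y_t(c)\mid\mathcal F_{t-1}]=1+\lambda\bigl(q_t(A_{t-1})-q_t(c)\bigr)\le e^{g_t(c)} .
\]
Since $g_t(c)\ge0$ is predictable, each product in \eqref{eq:E}, multiplied by $\exp\{-\sum_{t\le n}g_t(c)\}$, is a non-negative supermartingale started at one. By Tonelli's theorem, so is the mixture. On the event in the statement, the mixture is at least $e^{-\kappa}/\eps$ at time $\tau$, and Ville's inequality applies. For a persistent mode, take $\kappa=0$.
\end{proof}

\section{Analysis of the stopping time}\label{app:upper}

\subsection{Elementary estimates}

On the region $x>y$, the function $h(x,y)$ increases in $x$ and decreases in $y$. We use this without comment.

\begin{lemma}\label{lem:h}
Let $x,y>0$ and $\theta\in[0,1]$.
\begin{itemize}
\item[(a)] $(x-y)^2/(2\max\{x,y\})\le h(x,y)\le(x-y)^2/y$. If $x\ge y$, then also $h(x,y)\ge\frac12(x-y)\log(x/y)$.
\item[(b)] If $x\ge y$, then $\theta^2h(x,y)\le h(y+\theta(x-y),y)\le\theta h(x,y)$.
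\item[(c)] $(p_1-u)^2/(2(p_1+u))\le I(u)\le(p_1-u)^2/(p_1+u)$.
\item[(d)] $I$ is strictly decreasing, and $I(p_2+\theta\delta)\ge(1-16\sqrt\theta)\,I(p_2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
h(x,y)=(x-y)^2\int_0^1\frac{1-z}{y+z(x-y)}\,dz .
\end{equation}
This yields the first two bounds in (a) and the lower bound in (b). The last bound in (a) follows from $h(x,y)=\int_y^x\log(z/y)\,dz$ and concavity of the logarithm. The upper bound in (b) is convexity. With $\lambda=(p_1-u)/(p_1+u)$,
\begin{equation}\label{eq:series}
I(u)=\frac{p_1+u}2\sum_{n\ge1}\frac{\lambda^{2n}}{n(2n-1)},
\end{equation}
and the sum lies between $\lambda^2$ and $2\lambda^2$. This is (c).

For (d), note that $-I'(u)=\log(1+(p_1-u)/(2u))$. If $p_2\ge p_1/2$, this is at most $\delta/p_1$ on $[p_2,p_1]$, so $I(p_2)-I(p_2+\theta\delta)\le\theta/D$. Otherwise $p_1<2\delta$. We then use $-I'(u)\le\sqrt{p_1/(2u)}$ to bound the difference by $\sqrt{2p_1\theta\delta}\le4\sqrt\theta/D$. Finally, $I(p_2)\ge1/(4D)$ by (c).
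\end{proof}

\begin{lemma}\label{lem:S}
$S(u)$ is finite, and the supremum defining it is attained if $S(u)>1/u$. For $p_2<u'\le u\le p_1$,
\begin{equation}\label{eq:Sscale}
S(u)\le S(u')\le\Bigl(\frac{u-p_2}{u'-p_2}\Bigr)^2S(u).
\end{equation}
For each $L>0$ there is $u_L\in(p_2,p_1)$ with $V(L)=S(u_L)=L/I(u_L)$. Moreover, $V(L)\ge\max\{S(p_1),LD\}$.
\end{lemma}

\begin{proof}
Since $p_j\le1/j$, we have $h(u,p_j)\ge u\log(uj/e)$. Hence $\limsup_j(\log j)/h(u,p_j)\le1/u$, which proves the first claim. With $\theta=(u'-p_2)/(u-p_2)$ we have $u'-p_j\ge\theta(u-p_j)$ for all $j\ge2$, so Lemma~\ref{lem:h}(b) gives \eqref{eq:Sscale}. Thus $S$ is continuous and non-increasing, and the term $j=2$ shows that $S(u)\to\infty$ as $u\downarrow p_2$. The function $L/I(u)$ is continuous, finite at $p_2$, and increases to infinity as $u\uparrow p_1$. The two graphs therefore cross, and the crossing point attains the minimum in \eqref{eq:T}. The last claim follows from monotonicity and $I(p_2)\le1/D$.
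\end{proof}

\subsection{Time-uniform bounds on the counts}

\begin{lemma}\label{lem:chernoff}
Assume \eqref{eq:sharp} and let $t>0$. Then
\begin{align*}
\PP\bigl[\exists n:\ N_n(j)\ge y\max\{\Gamma_n,t\}\bigr]&\le e^{-th(y,p_j)}&&(j\ge2,\ y>p_j),\\
\PP\bigl[\exists n:\ \Gamma_n\ge t,\ N_n(1)\le y\Gamma_n\bigr]&\le e^{-th(y,p_1)}&&(0<y<p_1).
\end{align*}
The same bounds hold for the increments of $N$ and $\Gamma$ after an almost surely finite stopping time.
\end{lemma}

\begin{proof}
If $p_j=0$, answer $j$ never occurs. Otherwise put $\gamma_t=q_t(1)/p_1$. We have $q_t(j)\le\gamma_tp_j$, with equality for $j=1$. So in both cases
\[
\E\bigl[(y/p_j)^{\one\{X_t=j\}}\mid\mathcal F_{t-1}\bigr]=1+q_t(j)(y/p_j-1)\le e^{\gamma_t(y-p_j)} .
\]
Hence $(y/p_j)^{N_n(j)}e^{-(y-p_j)\Gamma_n}$ is a supermartingale. On either event it reaches $e^{th(y,p_j)}$, and Ville's inequality applies. Condition \eqref{eq:sharp} is preserved by restarting at a stopping time.
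\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upperproof}

It suffices to prove the theorem for $\eta\le1/100$, with $1+44\eta$ in place of $1+\eta$. We exhibit one component of \eqref{eq:E} that eliminates every rival.

\paragraph{Step 1. Thresholds and times.}
Put $s=S(p_1)$ and $U=\max\{V(L^+),C_0D\}\ge s$, where $C_0=C_0(\eta)$ is large. Let $y_1=p_1-\eta^2\delta$, and let $u$ be the point of $[p_2+\eta^2\delta,\,y_1]$ nearest to $u_{L^+}$. By \eqref{eq:Sscale} and Lemma~\ref{lem:h}(c,d),
\begin{equation}\label{eq:u}
S(y_1)\le\frac{s}{(1-\eta^2)^2},\qquad S(u)\le\frac{U}{(1-\eta^2)^2},\qquad
UI(u)\ge(1-16\eta)L^+,\qquad I(u)\ge\frac{\eta^4}{4D}.
\end{equation}
Fix $x\ge1$ and set
\[
t_1=x(s+4\eta U),\qquad t_2=x(1+40\eta)U,\qquad y_2=p_1-\eta(p_1-u),\qquad B=t_2I(u).
\]
Then $t_1\le t_2$. Since $(1+\eta)(1-\eta^2)^{-2}\le1+3\eta$, we also have
\begin{equation}\label{eq:slack}
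t_1\ge(1+\eta)S(y_1)+x\eta U,\qquad t_2\ge(1+\eta)S(u)+x\eta U .
\end{equation}

\paragraph{Step 2. Choice of component.}
Let $\lambda_0=(p_1-u)/(p_1+u)\ge\eta^2\delta/(2p_1)$. The interval $[(1-\eta)\lambda_0,\lambda_0]$ meets at most two of the intervals $[2^{-d},2^{1-d})$. Choose $d$ so that the intersection $\Lambda$ has length at least $\eta\lambda_0/2$. Then $1/\lambda_0\le2^d\le4/\lambda_0$. Put $i=\lceil y_1t_1/4^{d-1}\rceil$, $m=i4^{d-1}$ and $\sigma=\sigma(m)$. The time $\sigma$ is almost surely finite because $q_t(1)\ge p_1$. Using $y_1\ge p_1/2$ and $I(u)\ge p_1\lambda_0^2/2$, we obtain
\begin{equation}\label{eq:component}
t_1\le m/y_1\le t_1+32\eta^{-4}D,\qquad i\le1+8B,\qquad 2^d|\Lambda|\ge\eta/2 .
\end{equation}
Also $d\le C_\eta\log(ep_1/\delta)$ and $w_d\ge(\log2)/((d+2)\log^2(d+2))$, so
\begin{equation}\label{eq:weight}
\log(1/w_d)\le(1+\eta)(L^+-L)+C_\eta .
\end{equation}

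\paragraph{Step 3. A good event.}
Let $N'_n$ and $\Gamma'_n$ be the increments of $N$ and $\Gamma$ over the $n$ rounds after $\sigma$. Let $\mathcal G$ be the event that, for all $n$ and all $j\ge2$,
\begin{align}
N_n(j)&<y_1\max\{\Gamma_n,t_1\},& N_n(1)&>y_1\Gamma_n\ \text{ if }\Gamma_n\ge t_1,\label{eq:G1}\\
N'_n(j)&<u\max\{\Gamma'_n,t_2\},& N'_n(1)&>y_2\Gamma'_n\ \text{ if }\Gamma'_n\ge t_2.\label{eq:G2}
\end{align}
For $(t,y)=(t_1,y_1)$ or $(t_2,u)$, \eqref{eq:slack} and Lemma~\ref{lem:h}(a) give
\[
th(y,p_j)\ge(1+\eta)\log j+x\eta U\,h(y,p_2)\ge(1+\eta)\log j+x\eta^5U/(2D).
\]
Similarly, $t_1h(y_1,p_1)$ and $t_2h(y_2,p_1)$ are at least $x\eta^6U/(2D)$. As $\sum_{j\ge2}j^{-1-\eta}\le1/\eta$, Lemma~\ref{lem:chernoff} yields
\begin{equation}\label{eq:fail}
\PP[\mathcal G^c]\le\frac4\eta\exp\Bigl(-\frac{x\eta^6U}{2D}\Bigr).
\end{equation}

\paragraph{Step 4. Discovery.}
On $\mathcal G$ we have $A_n=1$ for all $n\ge\sigma$. Indeed, if $\Gamma_n\ge t_1$, then $N_n(j)<y_1\Gamma_n<N_n(1)$ for all $j\ge2$. If $\Gamma_n<t_1$, every rival has fewer than $y_1t_1\le m$ votes, while the leader has at least $m$. Further, $N_{\sigma-1}(1)<m$ and \eqref{eq:G1} imply $\Gamma_{\sigma-1}<m/y_1$. Each increment of $\Gamma$ is at most $1/p_1\le D$, so $\Gamma_\sigma\le t_1+C_\eta D$.

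\paragraph{Step 5. Verification.}
The function $f(\lambda)=p_1\log(1+\lambda)+u\log(1-\lambda)$ is concave, with $f(0)=0$ and $f(\lambda_0)=I(u)$. For $\lambda\in[(1-\eta)\lambda_0,\lambda_0]$, Lemma~\ref{lem:h}(c) therefore gives
\begin{equation}\label{eq:growth}
y_2\log(1+\lambda)+u\log(1-\lambda)\ge(1-\eta)I(u)-\eta(p_1-u)\lambda_0\ge(1-3\eta)I(u).
\end{equation}
Let $n$ be the first index with $\Gamma'_n\ge t_2$. On $\mathcal G$, for every $c\ne1$ and $\lambda\in\Lambda$,
\[
\prod_{\sigma<t\le\sigma+n}(1+\lambda Y_t(c))=(1+\lambda)^{N'_n(1)}(1-\lambda)^{N'_n(c)}\ge e^{(1-3\eta)B}.
\]
With \eqref{eq:component} and \eqref{eq:weight}, this gives
\[
\log E_{\sigma+n}(c)\ge(1-3\eta)B-2\log(2+8B)-C_\eta-(1+\eta)(L^+-L),
\]
where $C_\eta$ does not depend on $C_0$. By \eqref{eq:u}, $B\ge C_0\eta^4/4$. We can thus choose $C_0$ so that $2\log(2+8B)+C_\eta\le\eta B$. Also
\begin{equation}\label{eq:enough}
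(1-4\eta)B\ge(1-4\eta)(1+40\eta)(1-16\eta)L^+\ge(1+\eta)L^+ .
\end{equation}
Hence $\log E_{\sigma+n}(c)\ge L$ for all $c\ne1$, and $\tau\le\sigma+n$ on $\mathcal G$.

\paragraph{Step 6. Integrating the tail.}
Put $M=s+(1+44\eta)U\le3U$. On $\mathcal G$ we have $\Gamma_\tau\le t_1+t_2+C_\eta D=xM+C_\eta D$. So, for every $x\ge1$, the right-hand side of \eqref{eq:fail} bounds $\PP[\Gamma_\tau>xM+C_\eta D]$. At $x=1$ it is at most $\eta$ if $C_0$ is large. Integration over $x$ gives $\E[\Gamma_\tau]\le M+C_\eta D+24\eta^{-7}D$. Finally, $M\le(1+44\eta)T(L^+)+2C_0D$. \qed

\subsection{Evaluation of $T$ in Section~\ref{sec:regimes}}\label{app:eval}

For (i), we have $L/I(p_2)\le V(L)\le S(u)+L/I(u)$ for every $u\in(p_2,p_1)$. Divide by $L$, let $L\to\infty$, and then let $u\downarrow p_2$.

For (ii), take $u=(p_1+p_2)/2$. Then $I(u)\ge1/(16D)$ and $h(u,p_j)\ge1/(8D)$ for $j\ge2$. The terms of $S(u)$ with $j<(e/u)^2$ are therefore at most $16D\log(2e/p_1)$. For the remaining terms, $h(u,p_j)\ge u\log(uj/e)\ge\frac u2\log j$, so they are at most $2/u\le4D$. Now use $T\le2V$.

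For (iii), write $u=p_2+z\delta$. By \eqref{eq:taylor} and \eqref{eq:series}, uniformly in $z$,
\[
S(u)=(1+O(\rho))\,\frac{2D\log k}{z^2},\qquad \frac L{I(u)}=(1+O(\rho))\,\frac{4DL}{(1-z)^2}.
\]
The identity $\min_{0<z<1}\max\{\alpha^2/z^2,\beta^2/(1-z)^2\}=(\alpha+\beta)^2$ gives \eqref{eq:flat}.

\section{Proof of the lower bound}\label{app:lower}

\subsection{Probable answers do not lead before the discovery time}

\begin{lemma}\label{lem:hide}
Suppose $s=S(p_1)$ is attained at the index $K$, and put $b=p_K$ and $W=s(p_1-b)^2/p_1$. Let $0<\eta\le1/2$, $r\ge b+\eta^2(p_1-b)$ and $0<t\le(1-\eta)s$. Let $H=\{1,\dots,K\}\setminus\{j\}$ for some $2\le j\le K$. Take independent counts $N(a)\sim\mathrm{Poisson}(tp_a)$ for $a\in H$, and let $a^\star$ have the largest count, with ties broken uniformly. Then
\[
\PP[p_{a^\star}>r]\le3\,(1+W/\eta^2)\,e^{-\eta^4W/32}.
\]
\end{lemma}

\begin{proof}
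Put $s_1=(1-\eta)s$, and define $w>p_1$ by $s_1h(w,b)=\log K$. Fix $a\in H$ with $y:=p_a>r$. We first show that
\begin{equation}\label{eq:win}
\PP[a^\star=a]\le3e^{-s_1h(w,y)}.
\end{equation}
Lowering all the other rates to $b$ can only increase this probability, so assume that they equal $b$. The log-likelihood ratio of $\mathrm{Poisson}(ty)$ to $\mathrm{Poisson}(tb)$ is $\ell_y(x)=x\log(y/b)-t(y-b)$. Define $\ell_w$ likewise, and let the real number $x_0$ solve $\ell_w(x_0)=\log K$. If $a$ also had rate $b$, it would win with probability $1/(K-1)$. Since $\ell_y$ is increasing and $\ell_y-\ell_w$ is decreasing, changing the rate of $a$ to $b$ and to $w$ gives, respectively,
\[
\PP[a^\star=a,\ N(a)\le x_0]\le\frac{e^{\ell_y(x_0)}}{K-1},\qquad
\PP[N(a)>x_0]\le\frac{e^{\ell_y(x_0)}}K .
\]
The sum is at most $3e^{\ell_y(x_0)}/K$. Write $y=w^\beta b^{1-\beta}$ with $0<\beta<1$. Then
\[
\ell_y(x_0)=\beta\log K+t\,[\beta w+(1-\beta)b-y],
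\]
which is non-decreasing in $t$ by the arithmetic--geometric mean inequality. At $t=s_1$ we have $x_0=s_1w$ and $\ell_y(x_0)-\log K=-s_1h(w,y)$. This proves \eqref{eq:win}.

Next consider $G(y)=s_1h(w,y)-sh(p_1,y)$. Since $G(b)=0$,
\[
G(y)=(sp_1-s_1w)\log(y/b)-(s-s_1)(y-b).
\]
As $G(p_1)=s_1h(w,p_1)>0$, the coefficient of the logarithm is positive. So $G$ is concave, and $G(y)\ge\eta^2G(p_1)$ for $r<y\le p_1$. From $h(p_1,b)=(1-\eta)h(w,b)$ and Lemma~\ref{lem:h}(b) we get $(p_1-b)^2\le(1-\eta)(w-b)^2$. Hence $w\ge w':=p_1+\eta(p_1-b)/2$. Since $w'\le2p_1$, Lemma~\ref{lem:h}(a) gives $G(p_1)\ge s_1h(w',p_1)\ge\eta^2W/32$.

By the definition of $s$, we have $sh(p_1,p_a)\ge\log a$ for every $a\ge1$. Thus \eqref{eq:win} implies $\PP[a^\star=a]\le3a^{-1}e^{-\eta^4W/32}$. Finally, $p_a>r\ge\max\{b,\eta^2p_1\}$ gives
\[
\log a\le sh(p_1,p_a)\le s(p_1-b)^2/r\le W/\eta^2 .
\]
The sum of $1/a$ over such $a$ is at most $1+W/\eta^2$.
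\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lowerproof}

Fix $\eta\le1/100$ and write $s=S(p_1)$, $V=V(L)$ and $T=s+V\le2V$. Here $o(1)$ denotes a quantity that tends to zero as $V/D\to\infty$ with $\eta$ fixed, uniformly in everything else. We show that, for some relabelling,
\begin{equation}\label{eq:goal}
\PP[\tau\le(1-23\eta)T]\le2\eps+\eta+o(1).
\end{equation}
After rescaling $\eta$, this proves the theorem when $V/D$ exceeds a constant depending only on $\eta$. Otherwise $T-C_\eta D<0$ for a suitable $C_\eta$, and there is nothing to prove.

We work in continuous time. Under the law $P$, the votes for the answers $a$ arrive as independent Poisson processes of rates $p_a$. The rule sees the answers in order of arrival, and these are i.i.d.\ with law $\p$. We alter $P$ in three stages, ending with a process that has a different persistent mode.

\paragraph{Step 1. Parameters.}
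If $L\ge\eta^{-3}$, put $u=u_L$. Otherwise put $u=p_1$. Let $U=S(u)$, so that $s\le U\le V$. In the first case $U=V$ and $UI(u)=L$. In the second, Lemma~\ref{lem:h}(c) gives $(p_1-u_L)^2/\delta^2\le4LD/V=o(1)$, so $U=(1-o(1))V$ by \eqref{eq:Sscale}. We may therefore assume $U\ge(1-\eta)V$. Time is divided into two phases, of lengths
\[
t_1=\begin{cases}(1-\eta)s,&s\ge\eta U,\\0,&s<\eta U,\end{cases}
\qquad t_2=(1-20\eta)U .
\]
Then $t_1\ge s-\eta U$, and so $t_1+t_2\ge(1-22\eta)T$. We choose a set $\mathcal C$ of rivals and two rates $r\le v$ as follows.
\begin{itemize}
\item \emph{Case I: $u-p_2\ge\eta^2\delta$.} Here $1/u\le D/\eta^2<U$, so $S(u)$ is attained at an index $J$. Put $\mathcal C=\{2,\dots,J\}$, $v=u$ and $r=p_J+\eta(u-p_J)$.
\item \emph{Case II: $u-p_2<\eta^2\delta$.} Put $\mathcal C=\{2\}$ and $v=r=p_2$.
\end{itemize}

Suppose that $t_1>0$. Then $s\ge\eta U>1/p_1$, so $S(p_1)$ is attained at an index $K$; if $u=p_1$, we take $K=J$. With $b=p_K$, we claim that
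\begin{equation}\label{eq:claim}
\mathcal C\subseteq\{2,\dots,K\},\qquad r\ge b+\eta^2(p_1-b).
\end{equation}
We have $Uh(u,b)\ge\log K=sh(p_1,b)\ge\eta Uh(p_1,b)$. By Lemma~\ref{lem:h}(b), it follows that $u-b\ge\eta(p_1-b)$. In Case II this gives $r-b\ge(\eta-\eta^2)(p_1-b)$, which proves the claim.

In Case I it suffices to show that $p_J\ge b$. For then $r\ge b+\eta(u-b)$, and $\log J\le sh(p_1,p_J)\le sh(p_1,b)=\log K$. We may assume $u<p_1$. The ratio $\psi(y)=h(u,y)/h(p_1,y)$ is strictly decreasing on $(0,u)$, because
\[
\partial_y\log h(x,y)=-\frac{x-y}{y\,h(x,y)}
\]
and $h(x,y)/(x-y)$ is strictly increasing in $x>y$ by convexity. The maximising properties of $K$ and $J$ give $\psi(b)\ge s/U\ge\psi(p_J)$. Hence $p_J\ge b$.

When $t_1>0$ we also symmetrise the rule: we apply a uniformly random permutation of $\{1,\dots,K\}$ to its input and the inverse to its output. The new rule is $\eps$-valid, and the law of its stopping time under $\p$ is the average of the original laws over relabellings. It is enough to prove \eqref{eq:goal} for this rule under $P$.

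\paragraph{Step 2. Raising one rival is undetectable.}
For $j\in\mathcal C$, let $P_j$ agree with $P$ except that $j$ has rate $r_j=\max\{r,p_j\}$ in the first phase and rate $v$ in the second. We claim that, on $[0,t_1+t_2]$,
\begin{equation}\label{eq:tv}
\Bigl\|P-\frac1{|\mathcal C|}\sum_{j\in\mathcal C}P_j\Bigr\|_{\mathrm{TV}}=o(1).
\end{equation}
In Case II, $P_2=P$. In Case I, let $Z_j=dP_j/dP$. Since $p_J\le p_j\le r_j\le u$, Lemma~\ref{lem:h}(a,b) gives
\begin{align*}
\E_{P_j}[\log Z_j]&=t_1h(r_j,p_j)+t_2h(u,p_j)\le Uh(r,p_J)+t_2h(u,p_J)\le(1-19\eta)\log J,\\
\mathrm{Var}_{P_j}(\log Z_j)&=t_1r_j\log^2\frac{r_j}{p_j}+t_2u\log^2\frac u{p_j}
\le2Up_1\log^2\frac u{p_J}\le\frac{8D}{\eta^4U}\log^2J .
\end{align*}
By Chebyshev's inequality, $P_j[Z_j>J^{1-\eta}]=o(1)$. Under $P$, the variables $Z_j\one\{Z_j\le J^{1-\eta}\}$ are thus independent, with means $1-o(1)$ and variances at most $J^{1-\eta}$. Therefore
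\[
\E_P\Bigl|\frac1{J-1}\sum_{j\in\mathcal C}Z_j-1\Bigr|\le o(1)+\Bigl(\frac{J^{1-\eta}}{J-1}\Bigr)^{1/2}.
\]
Since $\log J=Uh(u,p_J)\ge\eta^4U/(2D)\to\infty$, this proves \eqref{eq:tv}.

\paragraph{Step 3. Making that rival the mode in the first phase.}
Fix $j\in\mathcal C$. Let $\mathcal S_j$ be the event that the rule stops by time $t_1+t_2$ and returns an answer other than $j$. We construct a law $P'_j$ with
\begin{equation}\label{eq:phase1}
P_j[\mathcal S_j]\le P'_j[\mathcal S_j]+o(1).
\end{equation}
If $t_1=0$, take $P'_j=P_j$ and let $\pi$ be the identity.

Otherwise let $\pi$ be a uniformly random permutation of $H=\{1,\dots,K\}\setminus\{j\}$, extended by the identity. Let $\bar P_j$ be obtained from $P_j$ by giving each answer $i\ne j$ the rate $p_{\pi(i)}$. The rule does not see $\pi$, and its symmetry gives $\bar P_j[\mathcal S_j]=P_j[\mathcal S_j]$. Let $\mu_t(i)$ be the conditional mean of $p_{\pi(i)}$ given the arrivals of the answers other than $j$ strictly before time $t$. Define $P'_j$ like $\bar P_j$, with one change: given $\pi$ and the other arrivals, the votes for $j$ in the first phase form a Poisson process of intensity
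\[
R_t=\max\Bigl\{r_j,\ \max_{i\in H}\mu_t(i)\Bigr\}.
\]
Conditioning on $\pi$ and the other arrivals gives
\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}(\bar P_j\|P'_j)=\int_0^{t_1}\E[h(r_j,R_t)]\,dt .
\end{equation}

Let $n_i$ be the count of $i$ before time $t$. The posterior weight of $\pi$ is proportional to $\prod_{i\in H}p_{\pi(i)}^{n_i}$. If $n_i\ge n_{i'}$, then $\mu_t(i)\ge\mu_t(i')$. To see this, pair each $\pi$ with the permutation obtained by exchanging $a=\pi(i)$ and $a'=\pi(i')$. The pair contributes to $\mu_t(i)-\mu_t(i')$ a positive multiple of
\[
(p_a-p_{a'})\bigl(p_a^{n_i}p_{a'}^{n_{i'}}-p_{a'}^{n_i}p_a^{n_{i'}}\bigr)\ge0 .
\]
So $\max_{i\in H}\mu_t(i)=\mu_t(i_t)$, where $i_t$ is chosen uniformly among the answers in $H$ with the largest count. The index $\pi(i_t)$ has the law of $a^\star$ in Lemma~\ref{lem:hide}. The function $\varphi(x)=h(r_j,\max\{r_j,x\})$ is convex and non-decreasing, and vanishes for $x\le r$. By Jensen's inequality and Lemma~\ref{lem:h}(a),
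\[
\E[h(r_j,R_t)]=\E[\varphi(\mu_t(i_t))]\le\E[\varphi(p_{\pi(i_t)})]\le\frac{(p_1-b)^2}{p_1}\,\PP[p_{a^\star}>r].
\]
By \eqref{eq:claim}, Lemma~\ref{lem:hide} applies, and \eqref{eq:kl} is at most $3W(1+W/\eta^2)e^{-\eta^4W/32}$. This is $o(1)$, because $W\ge s/D\ge\eta U/D$. Pinsker's inequality now gives \eqref{eq:phase1}.

\paragraph{Step 4. Making it the mode in the second phase.}
Let $Q_j$ agree with $P'_j$ up to time $t_1$. From then on, give $j$ and $\pi^{-1}(1)$ the common rate $\bar v=(p_1+v)/2$, and every other answer $i$ the rate $p_{\pi(i)}$. We check that $j$ is a persistent mode of the resulting answer sequence.

We use two standard facts about point processes with bounded intensities \cite[Chapter II]{bremaud}. The intensity relative to a smaller filtration, to which the process is adapted, is the conditional expectation of the original intensity. Also, integrating a non-negative predictable process against the point process or against its intensity gives the same expectation.

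Let $\nu_t(i)$ be the intensity of answer $i$ under $Q_j$, relative to the history of all arrivals. In the first phase, the conditional law of the votes for $j$, given $\pi$ and the other arrivals, does not depend on $\pi$. These votes therefore leave the posterior of $\pi$ unchanged. Hence $\nu_t(i)=\mu_t(i)\le R_t=\nu_t(j)$ for $i\in H$, and $\nu_t(i)=p_i\le b\le R_t$ for $i>K$. After time $t_1$, all rates are at most $\bar v=\nu_t(j)$, whatever $\pi$ is, since $p_2\le v\le\bar v$. If $\zeta_n$ is the $n$th arrival time and $F$ is an event determined by $X_1,\dots,X_{n-1}$, then
\[
Q_j[F\cap\{X_n=i\}]=\E_{Q_j}\Bigl[\one_F\int_{\zeta_{n-1}}^{\zeta_n}\nu_t(i)\,dt\Bigr]\le Q_j[F\cap\{X_n=j\}].
\]
So $j$ is a persistent mode, and validity gives $Q_j[\mathcal S_j]\le\eps$.

\paragraph{Step 5. The cost of the second phase.}
If $u=p_1$, then $v=\bar v=p_1$, so $P'_j$ and $Q_j$ coincide on $[0,t_1+t_2]$ and $P'_j[\mathcal S_j]\le\eps$.

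Otherwise $L\ge\eta^{-3}$ and $UI(u)=L$. In both cases of Step 1 we have $I(u)\ge(1-16\eta)I(v)$, by Lemma~\ref{lem:h}(d). Hence $t_2I(v)\le(1-4\eta)L$. Let $\Xi=\log(dP'_j/dQ_j)$, for the joint laws of $\pi$ and the arrivals in $[0,t_1+t_2]$. Under $P'_j$, its mean is $t_2[h(p_1,\bar v)+h(v,\bar v)]=t_2I(v)$. By the inequality $z\log^2z\le(z-1)^2$ and Lemma~\ref{lem:h}(c), its variance is
\[
t_2\Bigl[p_1\log^2\frac{p_1}{\bar v}+v\log^2\frac v{\bar v}\Bigr]\le t_2\frac{(p_1-v)^2}{p_1+v}\le2t_2I(v)\le2L .
\]
Chebyshev's inequality gives
\[
P'_j[\mathcal S_j]\le e^{(1-2\eta)L}Q_j[\mathcal S_j]+P'_j[\Xi>(1-2\eta)L]\le e^{-2\eta L}+\frac1{2\eta^2L}\le\eta .
\]

\paragraph{Step 6. Conclusion.}
The event that the rule returns answer $1$ by time $t_1+t_2$ is contained in every $\mathcal S_j$. By \eqref{eq:tv}, \eqref{eq:phase1} and Step 5, its probability under $P$ is at most $\eps+\eta+o(1)$. The probability under $P$ of returning any other answer is at most $\eps$. Finally, the number of arrivals by time $t_1+t_2$ is Poisson with mean at least $(1-22\eta)T$, and $T\ge V/D\to\infty$. This number exceeds $(1-23\eta)T$ with probability $1-o(1)$, which proves \eqref{eq:goal}. \qed

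\subsection{Proof of Corollary~\ref{cor:sharp}}

By \eqref{eq:T}, $T(L^+)\le(L^+/L)T(L)=(1+o(1))T(L)$. By Lemma~\ref{lem:S}, $D\le T(L)/L=o(T(L))$. The EMC is valid and treats labels symmetrically, so Theorem~\ref{thm:upper} gives $T^\star\le\E[\tau]\le(1+\eta+o(1))T(L)$. Theorem~\ref{thm:lower} gives $T^\star\ge(1-2\eps-\eta)(1-\eta-o(1))T(L)$. Since $\eps\to0$ and $\eta$ is arbitrary, the result follows. \qed

\section{Proofs of Section~\ref{sec:price}}\label{app:iid}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
(a) Draw a fixed number $n$ of rollouts, and let $n_1\ge n_2$ be the two largest counts. Return the leader if
\[
\PP[\mathrm{Bin}(n_1+n_2,\tfrac12)\ge n_1]\le\eps/2,
\]
and otherwise never stop. By \cite[Theorem 1]{hf}, for i.i.d.\ samples from a positive law on a finite set and any designated mode $c$, this test declares an answer other than $c$ to be best with probability at most $\eps$. The test does not involve the size of the set. Approximation in total variation therefore extends the bound to all laws on a countable set.

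Take the parameters in Step 1 of Appendix~\ref{app:upperproof}, with $x=1$ and $L$ in place of $L^+$, and put $n=\lceil t_2\rceil$. Apply the bound \eqref{eq:fail} to the conditions \eqref{eq:G2}, counted from time zero. If $C_0$ is large, then with probability at least $1-\eta$ we have $N_n(1)>y_2n>un>N_n(j)$ for all $j\ge2$. For $Z\sim\mathrm{Bin}(n_1+n_2,\frac12)$, the variable $(1+\lambda_0)^Z(1-\lambda_0)^{n_1+n_2-Z}$ has mean one and increases with $Z$. By Markov's inequality, \eqref{eq:growth} and \eqref{eq:enough}, the binomial tail is at most
\[
(1+\lambda_0)^{-n_1}(1-\lambda_0)^{-n_2}\le e^{-(1-3\eta)B}\le e^{-L-\eta B}\le\eps/2
\]
for large $C_0$. Since $n\le(1+40\eta)V(L)+C_\eta D$, rescaling $\eta$ completes the proof.

(b) Run the proof in Appendix~\ref{app:lowerproof} with $t_1=0$ in all cases. Then $t_2\ge(1-21\eta)V$. Each $Q_j$ now has constant rates, so its answer sequence is i.i.d., and only validity for i.i.d.\ rollouts is used.
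\end{proof}

\end{document}
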